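# Training Word Mover's Centroids on Two-Word Texts: Nearly Tight Time Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classifier RWMD-CC of Li, Ouyang and Li labels a short text by its nearest centroid under the regularized word mover's distance. Its generalization bound concerns the exact minimizer of a hypothesis-margin loss, but it is trained by gradient descent with no guarantee. We study the time needed to minimize this loss within additive error $\varepsilon$. Let $N$ be the input size, $L$ the number of categories, $\lambda$ the entropic parameter, and $M=\min\{e^\lambda,1/\varepsilon\}/\varepsilon$. Suppose that texts have bounded length, importance weights are uniform, and the costs of any two words of one text differ by at most 1. We give an algorithm that runs in time $N^{O(ML\log L)}$. Under Gap-ETH, for $\lambda\ge1$, small $\varepsilon$ and any fixed error penalty $\eta>1$, time $N^{\Omega(ML)}$ is necessary, already for a metric cost and texts of at most two words. For the cosine cost in unrestricted dimension, with $L$ and finite $\lambda$ fixed, training is NP-hard but can be done in time $2^{O(1/\varepsilon^3)}\mathrm{poly}(N)$.

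## CCS CONCEPTS

• **Theory of computation → Machine learning theory; Problems, reductions and completeness**.

## KEYWORDS

Extremely Short Texts; Regularized Word Mover's Distance; Hypothesis Margin; Gap-ETH

## 1 INTRODUCTION

Titles and search queries contain so few words that related texts often share none. The word mover's distance (WMD) [2] compares such texts by transporting the words of one onto the words of the other. Li, Ouyang and Li [1] make WMD classification fast at test time by learning one centroid per category under the regularized distance (RWMD).

The cost of learning these centroids is less well understood. The risk bound of [1, Theorem 3.1] assumes that the empirical loss is minimized exactly, whereas the complexity analysis of [1] covers a single gradient iteration. For one-word texts the loss is convex. Since the intended texts have only three to seven words on average, one might hope for a polynomial-time training algorithm with a guarantee.

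We show that a second word already rules this out unless P = NP, and we identify nearly the best running time that remains possible (Table 1). Our contributions are as follows.

- We give a training algorithm for texts of bounded length. Rounding the centroids to sparse ones gives an exponent of order $1/\varepsilon^2$. Following the rounding by one convex program reduces this to $e^\lambda/\varepsilon$, although the loss is neither smooth nor convex.
- We prove a lower bound under Gap-ETH for metric costs. Its exponent matches the algorithm in both $\varepsilon$ and $\lambda$, including the transition at $\lambda=\ln(1/\varepsilon)$, and matches it in $L$ up to a factor $\log L$.
- We prove NP-hardness for the cosine cost and the loss parameters used in the experiments of [1], with an embedding dimension that grows with the instance.

**Table 1: Time to minimize the loss within $\varepsilon$, under the conventions of Section 3.1. Lower bounds use at most two words per text and $\eta>1$. The time lower bounds assume Gap-ETH and small $\varepsilon$.**

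| Setting | Algorithm | Lower bound |
|---|---|---|
| One-word texts | polynomial | – |
| Metric cost, $1\le\lambda\le\ln(1/\varepsilon)$ | $N^{O(e^\lambda L\log L/\varepsilon)}$ | $N^{\Omega(e^\lambda L/\varepsilon)}$ |
| Metric cost, $\ln(1/\varepsilon)\le\lambda\le\infty$ | $N^{O(L\log L/\varepsilon^2)}$ | $N^{\Omega(L/\varepsilon^2)}$ |
| Cosine cost, fixed $L$ and $\lambda<\infty$ | $2^{O(1/\varepsilon^3)}\mathrm{poly}(N)$ | NP-hard; no $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(N)$ |

## 2 PRELIMINARIES

### 2.1 Regularized Word Mover's Distance

Let $C$ be a cost matrix on a vocabulary of $V$ words. Texts $x$ and centroids $\theta$ are probability vectors on the vocabulary. For $0<\lambda<\infty$, the RWMD is $W^\lambda(x,\theta)=\langle\gamma,C\rangle$, where $\gamma$ minimizes $\langle\gamma,C\rangle-H(\gamma)/\lambda$ among couplings of $x$ and $\theta$, and $H$ is the entropy [3]. We write $W^\infty$ for the unregularized WMD.

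If $x$ has at most $k$ words, every coupling has mutual information at most $\ln k$. Therefore

$$0\le W^\lambda-W^\infty\le(\ln k)/\lambda. \tag{1}$$

### 2.2 The Gap Exponential Time Hypothesis

Consider 3-CNF formulas with $n$ clauses in which each variable occurs at most $B$ times. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\delta n$ clauses. It is NP-hard for suitable constants $B$ and $\delta>0$ [7, 8].

**Gap-ETH** [5, 6]. *There are constants $B$ and $\delta,c_0>0$ such that no algorithm, even a randomized one, solves the gap problem in time $O(2^{c_0n})$.*

This is the standard bounded-occurrence form, obtained from the sparse form by the linear-size reduction of [7].

## 3 THE COMPLEXITY OF TRAINING RWMD-CC

This section states the algorithm and the bounds. Proofs are in Appendices A and B.

### 3.1 Formulation

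The input consists of labelled texts $\{x_d,y_d\}_{d=1}^D$ with $y_d\in\{1,\dots,L\}$, and a rational matrix $C\in[0,8]^{V\times V}$. Its total size is $N$. With uniform importance weights, the loss of [1, Eq. 6] is

$$\mathcal L(\theta)=\frac1D\sum_{d=1}^D\phi(h_d)+\frac{\lambda'}2\|\theta\|_F^2,\qquad h_d=W^\lambda(x_d,\theta_{y_d})-\min_{l\ne y_d}W^\lambda(x_d,\theta_l).$$

Here $\phi(h)=\max\{h,\eta h\}$, $\eta\ge1$ and $\lambda'\in[0,1]$. For $\varepsilon\in(0,1]$, *$\varepsilon$-training* means finding centroids with $\mathcal L(\theta)\le\min\mathcal L+\varepsilon$. The softmax parametrization of [1] has the same infimum.

Each text has at most $k$ tokens, so its nonzero entries are at least $1/k$. The *spread* is the largest value of $|C_{iv}-C_{jv}|$, where $i,j$ occur in one text and $v$ is any word. For a metric, this is the largest distance between two words of one text.

We fix the scale of $\lambda$ by assuming **spread at most 1**, except in Theorem 3.4. Spread $\rho>1$ reduces to this case on replacing $(C,\lambda,\varepsilon,\lambda')$ by $(C/\rho,\rho\lambda,\varepsilon/\rho,\lambda'/\rho)$. Throughout,

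$$M=\frac1\varepsilon\min\Big\{e^\lambda,\frac1\varepsilon\Big\}.$$

For one-word texts, $W^\lambda$ is linear in the centroid. Each $h_d$ is then convex, and so is $\mathcal L$.

### 3.2 Optimization

Let $I$ be the set of words of a text $x$, and put $\Delta_{ij}(v)=C_{iv}-C_{jv}$. A *box* is a set of words obtained by restricting each $\Delta_{ij}(v)$, for $i,j\in I$, to an interval. For a signed vector $\nu$, define the seminorm

$$\|\nu\|_x=\max_{\text{boxes }X}|\nu(X)|.$$

**Lemma 3.1.** *There is a constant $A_k$, depending only on $k$, with the following property. Let $\theta,\hat\theta$ be centroids, $\nu=\theta-\hat\theta$ and $i_0\in I$. Then*

$$|W^\lambda(x,\theta)-W^\lambda(x,\hat\theta)-\langle\nu,C_{i_0\cdot}\rangle|\le A_k\|\nu\|_x\qquad(\lambda\le\infty), \tag{2}$$

$$|W^\lambda(x,\theta)-W^\lambda(x,\hat\theta)-\langle\nu,\nabla_\theta W^\lambda(x,\hat\theta)\rangle|\le A_ke^\lambda\|\nu\|_x^2\qquad(\lambda<\infty). \tag{3}$$

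Given base points $\hat\theta_1,\dots,\hat\theta_L$, we use (3) if $e^\lambda\le1/\varepsilon$ and (2) otherwise. This gives affine functions $\ell_{dl}(\theta_l)$ and convex functions $Q_{dl}(\theta_l)$ with $|W^\lambda(x_d,\theta_l)-\ell_{dl}|\le Q_{dl}$. Let $\tilde{\mathcal L}$ be the loss with $h_d$ replaced by

$$\tilde h_d=\ell_{dy_d}+Q_{dy_d}+\max_{l\ne y_d}(Q_{dl}-\ell_{dl}).$$

The function $\tilde{\mathcal L}$ is convex and lies above $\mathcal L$.

**Algorithm 1** Training by sparse base points

```
Set m = ⌈A·M·ln(2L)⌉, where A depends only on k and η.
for each L-tuple of empirical distributions of m words do
    take the tuple as base points;
    minimize the convex upper bound over all centroids;
end for
return the minimizer with the smallest value of its upper bound.
```

The base points are sparse, but the returned centroids need not be.

### 3.3 Time Complexity

**Theorem 3.2.** *Fix $k$ and $\eta\ge1$. For every $\lambda\in(0,\infty]$ and every cost of spread at most 1, Algorithm 1 solves $\varepsilon$-training in time $V^{O(ML\log L)}\mathrm{poly}(N)$.*

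The exponent is optimal up to the factor $\log L$.

**Theorem 3.3.** *Assume Gap-ETH and fix $\eta>1$. There are $c,\varepsilon_0>0$ such that, for every fixed $L\ge2$, $\lambda\in[1,\infty]$, $\lambda'\in[0,1]$ and $\varepsilon\in(0,\varepsilon_0]$, no algorithm solves $\varepsilon$-training in time $O(N^{cML})$. This holds even when $C$ is a metric of spread at most 1 and every text has at most two tokens.*

**Remark.** The remark after [1, Theorem 3.1] describes $\lambda$ as a trade-off between speed and accuracy. For training, our theorems quantify this trade-off. With $L$ fixed, the optimal exponent grows like $e^\lambda$ until $\lambda=\ln(1/\varepsilon)$ and then stops growing. To make the term of order $(\log V)/\lambda$ in the risk bound of [1] smaller than $\varepsilon$, one needs $\lambda\ge1/\varepsilon$. At such values, regularization saves at most a constant factor in the exponent.

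The lower bound also applies to excess risk. Take $\lambda'=0$ and run a learner on independent draws from a hard training set. Under Gap-ETH, no learner that outputs centroids can guarantee excess risk $\varepsilon$ with probability $2/3$ in the time stated in Theorem 3.3.

### 3.4 The Cosine Cost

The experiments of [1] use $C_{uv}=1-\langle\mathbf w_u,\mathbf w_v\rangle$ for unit vectors $\mathbf w_v$. For this cost, training is still hard, but the vocabulary size can be removed from the exponential part of the running time.

**Theorem 3.4.** *Fix $k\ge2$, $L\ge2$, $\lambda\in(0,\infty)$, $\eta>1$ and $\lambda'\in[0,1]$. Consider cosine costs in unrestricted dimension.*

1. *$\varepsilon$-training can be solved in time $2^{O(1/\varepsilon^3)}\mathrm{poly}(N)$.*
2. *For texts of at most two tokens, it is NP-hard with $\varepsilon$ inverse polynomial in $N$. Under Gap-ETH it has no $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(N)$ algorithm.*

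This covers the values $\lambda=10$, $\eta=60$ and $\lambda'=0.001$ of [1]. Both lower bounds also hold when the importance weights are computed by the bdc rule of [1] (Appendix B.4).

## 4 RELATED WORK

### 4.1 Centroids under Transport Costs

RWMD-CC [1] combines the hypothesis-margin centroid classifier of Tan and Cheng [9] with regularized transport [3]. We know of no earlier approximation guarantee or hardness result for its loss.

The closest hardness result is that of Altschuler and Boix-Adserà [10], who prove that free-support Wasserstein barycenters are NP-hard to compute. On a given vocabulary, however, the unregularized barycenter problem is a linear program. The difficulty here comes from the rival centroid, whose distance enters the loss with a negative sign.

Luise et al. [4] prove that the RWMD is smooth and derive its gradient, which we rederive in Appendix A. Eckstein and Nutz [11] prove stability of entropic plans, and Rigollet and Stromme [12] obtain dimension-free sampling rates at fixed regularization. Lemma 3.1 supplies the particular form we need, with a seminorm of bounded VC dimension and the exact factor $e^\lambda$. The cross-ratio estimate behind that factor is in the spirit of Franklin and Lorenz [13].

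### 4.2 Approximation Schemes and Their Limits

Enumerating sparse approximations goes back to Maurey's sampling argument; see Barman [14]. Exponent $1/\varepsilon$ is known for polynomials of fixed degree on the simplex [15]. Our loss has kinks, which we handle by a convex model of the prox-linear type [16].

Goel et al. [17] prove tight Gap-ETH lower bounds, in terms of $\varepsilon$, for training ReLU networks. Our reduction borrows two standard ideas: grouping clauses into blocks [18], and forcing integrality by maximizing a convex function [19]. It uses random signs to test all blocks of a centroid with a single two-word text, which produces the exponent $M$.

## 5 CONCLUSION

For short texts, metric costs, $\lambda\ge1$ and $\eta>1$, Gap-ETH determines the optimal exponent for training RWMD-CC up to a factor $O(\log L)$. These are worst-case results. They do not bear on the benchmark accuracy reported in [1], and Algorithm 1 is not intended for practical use. We leave open the factor $\log L$, the case $\eta=1$, and the exact dependence on $\varepsilon$ for the cosine cost.

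## A UPPER BOUNDS

We abbreviate $W=W^\lambda$ and write $\operatorname{osc}g=\max g-\min g$.

**Proof of Lemma 3.1.** If $|I|=1$, then $W$ is linear and there is nothing to prove. Assume $|I|\ge2$ and $\lambda<\infty$. The case $\lambda=\infty$ of (2) follows by (1).

The regularized plan is $\gamma_{iv}=\theta_v\pi_v(i)$, where $\pi_v(i)\propto e^{f_i-\lambda C_{iv}}$ is a distribution on $I$ and $f$ solves $\sum_v\theta_v\pi_v=x$. The derivative of the left side with respect to $f$ is the Laplacian

$$(\mathsf Lg)_i=\sum_jH_{ij}(g_i-g_j),\qquad H_{ij}=\sum_v\theta_v\pi_v(i)\pi_v(j)>0.$$

By the implicit function theorem, $f$ is smooth in $\theta$ on the closed simplex, modulo constants.

*Cuts.* For $\emptyset\ne S\subsetneq I$, put $H(S)=\sum_{i\in S,j\notin S}H_{ij}$ and $q_v=\pi_v(S)$. Then $H(S)=\mathbb E_{v\sim\theta}[q_v(1-q_v)]$.

Since the spread is at most 1, the odds $q_v/(1-q_v)$ lie within a factor $e^{\pm\lambda}$ of a number independent of $v$. Hence

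$$q_v^2(1-q_{v'})^2\le e^{2\lambda}\,q_v(1-q_v)\,q_{v'}(1-q_{v'}).$$

Average over independent $v,v'\sim\theta$, and use Jensen's inequality with $\mathbb Eq_v=x(S)$. This gives

$$H(S)\ge e^{-\lambda}x(S)(1-x(S))\ge e^{-\lambda}/(2k). \tag{4}$$

For any vector $g$, let $S$ consist of the indices above a gap between consecutive values of $g$. Then

$$\text{gap}\cdot H(S)\le\sum_{i\in S}(\mathsf Lg)_i. \tag{5}$$

*Boxes.* By the Gumbel-max identity, $\pi_v(i)$ is the probability that $i$ maximizes $f_j-\lambda C_{jv}$ after independent Gumbel noise is added. For fixed noise, the words $v$ at which $i$ wins form a box. Thus $v\mapsto\pi_v(i)$ is an average of box indicators.

The function $(1+\Delta_{ij})/2$ is also such an average, and boxes are closed under intersection. Consequently, pairing $\nu$ with any of

$$\pi(i),\qquad\pi(i)\pi(j),\qquad\pi(i)\Delta_{ij},\qquad\pi(i)\pi(j)\Delta_{ij} \tag{6}$$

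gives absolute value at most $3\|\nu\|_x$.

*Derivatives.* Consider $w(s)=W(x,\hat\theta+s\nu)$ at any point $s_0\in[0,1]$. Let $\theta$, $\pi$ and $\mathsf L$ now refer to this point. Choose $a$ with $a_{i_0}=0$ and

$$(\mathsf La)_i=\sum_v\theta_v\sum_j\pi_v(i)\pi_v(j)\Delta_{ij}(v).$$

The right side sums to zero, so $a$ exists. Its sum over any $S$ is at most $H(S)$, so (5) gives $\operatorname{osc}a\le k-1$.

Put $u_v=C_{\cdot v}-a$, restricted to $I$. Then $\operatorname{osc}u_v\le k$, and the equation for $a$ says that

$$\sum_v\theta_v\operatorname{Cov}_{\pi_v}(u_v,g)=0\quad\text{for all }g. \tag{7}$$

With $a$ held fixed, $w(s)=\langle x,a\rangle+\sum_v(\hat\theta_v+s\nu_v)\langle\pi_v(s),u_v\rangle$. Differentiate at $s_0$. By (7), the term with $\dot f$ in $w'$ and the term with $\ddot f$ in $w''$ vanish. Therefore

$$w'=\sum_v\nu_vG_v,\qquad G_v=\langle\pi_v,u_v\rangle, \tag{8}$$

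$$w''=2\sum_v\nu_v\operatorname{Cov}_{\pi_v}(u_v,\dot f)+\sum_v\theta_v\,\mathbb E_{\pi_v}\big[(u_v-\mathbb Eu_v)(\dot f-\mathbb E\dot f)^2\big]. \tag{9}$$

We have $G_v-C_{i_0v}=\sum_i\pi_v(i)(\Delta_{ii_0}(v)-a_i)$. Thus (6) and (8) give (2) upon integration.

Differentiating the marginal constraint gives $\mathsf L\dot f=-\sum_v\nu_v\pi_v$. By (4), (5) and (6),

$$\operatorname{osc}\dot f=O_k(e^\lambda\|\nu\|_x).$$

In the first sum of (9), expand

$$\operatorname{Cov}_{\pi_v}(u_v,\dot f)=\sum_{i<j}\pi_v(i)\pi_v(j)(\Delta_{ij}(v)-a_i+a_j)(\dot f_i-\dot f_j).$$

The second sum has absolute value at most $k\langle\dot f,\mathsf L\dot f\rangle=k\,|\sum_v\nu_v\langle\pi_v,\dot f\rangle|$. By (6) and $\sum_v\nu_v=0$, both sums are $O_k(\|\nu\|_x\operatorname{osc}\dot f)$. Taylor's theorem now gives (3). □

**Lemma A.1.** *In the setting of Lemma 3.1,*

$$|W(x,\theta)-W(x,\hat\theta)|\le(k+7)\,\mathrm{TV}(\theta,\hat\theta).$$

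*If $\lambda<\infty$, the left side is also at most $(1+k\lambda)\,\mathbb E\max_{i\in I}|C_{iv}-C_{iv'}|$ for any coupling $(v,v')$ of $\theta$ and $\hat\theta$.*

**Proof.** In (8), $\operatorname{osc}G\le8+(k-1)$. This gives the first bound, and (1) extends it to $\lambda=\infty$.

For the second, regard $G_v$ as a function of the column $C_{\cdot v}$, with $f$ and $a$ fixed. Its derivative in a direction $g$ is $\langle\pi,g\rangle-\lambda\operatorname{Cov}_\pi(u,g)$. Along the segment between two columns, this has absolute value at most $(1+k\lambda)\|g\|_\infty$. Apply (8) and integrate. □

**Proof of Theorem 3.2.** By construction, $h_d\le\tilde h_d\le h_d+4\max_lQ_{dl}$. Hence

$$\mathcal L\le\tilde{\mathcal L}\le\mathcal L+\frac{4\eta}D\sum_d\max_lQ_{dl}.$$

Let $\theta^*$ minimize $\mathcal L$, and let $\hat\theta_l$ be the empirical distribution of $m$ independent words drawn from $\theta^*_l$.

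Boxes have VC dimension at most $k^2$. A class of VC dimension $r$ has expected uniform deviation $O(\sqrt{r/m})$ [20, Chapter 8]. By McDiarmid's inequality, the deviation exceeds its mean by $s$ with probability at most $e^{-2ms^2}$. A union bound over $l$ therefore gives, for each $d$,

$$\mathbb E\max_l\|\theta^*_l-\hat\theta_l\|_{x_d}^2=O_k\big(\ln(2L)/m\big). \tag{10}$$

It follows that $\mathbb E\max_lQ_{dl}(\theta_l^*)$ is $O_k(e^\lambda\ln(2L)/m)$ when (3) is used, and $O_k(\sqrt{\ln(2L)/m})$ when (2) is used. For $A$ large enough, it is at most $\varepsilon/(8\eta)$. Some tuple of base points thus has $\tilde{\mathcal L}(\theta^*)\le\mathcal L(\theta^*)+\varepsilon/2$. There are at most $V^{Lm}$ tuples.

The remaining $\varepsilon/2$ absorbs numerical errors, and each iteration takes time $\mathrm{poly}(N,1/\varepsilon)$:

- Each text has at most $V^{k^2}$ boxes, so its seminorm is computable in polynomial time.
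- $W$ can be evaluated to inverse-polynomial accuracy. For large $\lambda$, use (1) and linear programming. Otherwise, solve the defining program, which is $1/\lambda$-strongly convex in $\ell_1$.
- The gradient is needed only when $e^\lambda\le1/\varepsilon$. By (3), it is then obtained from finite differences.
- $\tilde{\mathcal L}$ is minimized by the ellipsoid method. □

**Proof of Theorem 3.4(1).** Rescale the cost by $1/2$, so that the spread is at most 1. Define

$$\varrho(v,v')^2=\frac1D\sum_d\sum_{i\in\operatorname{supp}x_d}(C_{iv}-C_{iv'})^2.$$

This equals $\|P(\mathbf w_v-\mathbf w_{v'})\|^2$ for a matrix $P$ with $\|P\|_F^2\le k$. The set $\{P\mathbf w_v\}$ therefore has Gaussian width at most $\sqrt k$.

Sudakov's inequality [20, Chapter 7] bounds the size of an $r$-separated subset of a set of width $w$ by $\exp(O(w^2/r^2))$. A greedy net thus partitions the vocabulary into $\exp(O(k/r^2))$ clusters of $\varrho$-diameter at most $2r$.

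Spread each $\theta^*_l$ uniformly within the clusters, and call the result $\bar\theta_l$. The Frobenius term does not increase. By Lemma A.1, the rest of the loss changes by $O(r)$. Choose $r$ to be a small multiple of $\varepsilon$.

Now run Algorithm 1 with accuracy $\varepsilon/4$, using as base points the averages of $m=O(1/\varepsilon)$ uniform distributions on clusters. Sample $m$ words from $\bar\theta_l$ and condition on their clusters. The conditional mean of the empirical distribution is one of these base points. By Jensen's inequality, (10) still holds with $\bar\theta$ in place of $\theta^*$. The number of tuples is $\exp(O(m/r^2))=2^{O(1/\varepsilon^3)}$. □

## B LOWER BOUNDS

### B.1 Two-Word Texts and Random Signs

Fix a scale $\tau\in(0,1]$, and put

$$\kappa=\frac1{\sinh(\lambda\tau)},\qquad\psi(s)=\sqrt{\kappa^2+s^2}-\kappa,$$

with $\kappa=0$ when $\lambda=\infty$. The function $\psi$ is even, convex and 1-Lipschitz.

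**Lemma B.1.** *Let $x$ be uniform on two words $p^+,p^-$. Suppose that $C_{p^\pm v}=\bar c\mp\tau z(v)/2$ on the support of $\theta$, where $z(v)\in\{-1,1\}$. Then*

$$W(x,\theta)=\bar c-\frac\tau2+\frac\tau{1+e^{\lambda\tau}}+\frac\tau2\,\psi(\langle z,\theta\rangle).$$

**Proof.** Merge columns with equal $z$, and put $s=\langle z,\theta\rangle$. Let $o$ be the total mass on the two expensive entries of the resulting $2\times2$ plan. The marginals force these entries to be $(o\pm s/2)/2$, and the other two to be $(1-o\pm s/2)/2$.

The product form of the plan gives

$$o^2-s^2/4=e^{-2\lambda\tau}\big((1-o)^2-s^2/4\big).$$

The nonnegative root is $o=(1+e^{\lambda\tau})^{-1}+\psi(s)/2$, and $W=\bar c-\tau/2+\tau o$. The case $\lambda=\infty$ follows by (1). □

Let $Z$ be a standard Gaussian variable, and put $\Gamma=\mathbb E\psi(Z/\sqrt m)$. We have $\Gamma\ge0.3\,\psi(1/\sqrt m)$ and $\psi(s)\ge s^2/(2\sqrt{\kappa^2+s^2})$. Therefore

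$$\frac1{10}\min\Big\{\frac{\sinh(\lambda\tau)}m,\frac1{\sqrt m}\Big\}\le\Gamma\le\frac1{\sqrt m}. \tag{11}$$

**Lemma B.2.** *For every $\zeta>0$ there are $t\ge4$ and $m_0$ with the following property. Let $m\ge m_0$, let $\sigma\in\{\pm1\}^m$ have $t$-wise independent uniform coordinates, and let $Y\in[-1,1]^m$. Put $\beta^2=\|Y\|_2^2/m$. Then, for every $\kappa\ge0$,*

$$\big|\mathbb E\psi(\langle\sigma,Y\rangle/m)-\mathbb E\psi(\beta Z/\sqrt m)\big|\le\zeta\Gamma.$$

**Proof.** Put $X=\langle\sigma,Y\rangle/\sqrt m$. Consider any sequence with $t,m\to\infty$, and pass to a subsequence on which $\beta$ converges.

Each fixed moment of $X$ eventually equals its value under full independence. In that case the cumulants of order $j\ge3$ are $O_j(m^{1-j/2})$. All moments thus converge to Gaussian moments, which implies convergence in quadratic Wasserstein distance. Hence the distance between $X$ and $\beta Z$ tends to zero uniformly in $Y$ and in the law of $\sigma$.

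The derivative of $u\mapsto\psi(u/\sqrt m)$ has absolute value at most $2\psi(1/\sqrt m)\max\{1,|u|\}\le7\Gamma\max\{1,|u|\}$. The claim follows from an optimal coupling and the Cauchy–Schwarz inequality. □

Four-wise independence and Hölder's inequality also give

$$\|u\|_2/\sqrt3\le\mathbb E|\langle\sigma,u\rangle|\le\|u\|_2. \tag{12}$$

We take $\zeta=\delta/72$. We draw $\sigma$ from a $t$-wise independent multiset $\Sigma$ of size at most $(2m)^t$, given by the usual construction from polynomials over a binary field.

### B.2 The Training Set

Take a formula with $n=Lmb$ clauses, where $m\ge m_0$ and $b\ge(L+1)^{3B+1}$. Each clause has three *slots*, one for each literal. For each variable, choose one of its slots as a *reference*, and join each of its other slots to the reference by a *link*. A clause contains at most $3B$ link endpoints.

**Blocks.** Assign $mb$ clauses to each category. The *type* of a clause records how many of its link endpoints lead to each category. There are at most $T=(L+1)^{3B}$ types. Within each category, sort the clauses by type and deal them cyclically into $m$ *blocks* of $b$ clauses.

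Let $E_{lr}$ count the link endpoints in category $l$ that lead to category $r$. The links between $l$ and $r$ form a multigraph on blocks, with loops allowed when $l=r$. Its degree is at most $E_{lr}/m+3BT$.

Greedy edge colouring splits these links into at most $2(E_{lr}/m+3BT)$ *matchings*, in each of which no two links touch the same block. A matching has at most $m$ links. The number of matchings that touch a given category is at most

$$2(3Bb+3BTL)\le12Bb. \tag{13}$$

**Code words.** Consider an assignment $\alpha$ of $\pm1$ to the $3b$ slots of block $i$ of category $l$. Different slots are treated as independent variables. If $\alpha$ satisfies all $b$ clauses, create $R=\lceil L/\varepsilon\rceil$ copies of a *code word* $(l,i,\alpha)$. Let $U_l$ be the set of code words of category $l$, so $|U_l|=Rm7^b$.

Call $\theta$ *proper* if each $\theta_l$ is supported on $U_l$. For proper $\theta$, let $p_{li}$ be the mass of block $i$ under $\theta_l$. For a slot $o$ in this block, let $\mu_o=\sum_\alpha\theta_l(l,i,\alpha)\,\alpha(o)$, summed over copies as well.

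**Texts.** Each *test text* has a label $y$, a designated *rival* $r\ne y$, and its own new words. Each such word has a *profile* $z:U_y\cup U_r\to[-1,1]$. Category indices are taken modulo $L$. We use weighted texts, with integer constants $K_1,K_2,K_3$ chosen below.

1. *Integrality tests*, of equal weight and total weight 1. For each category $r$, slot position $j\le3b$ and $\sigma\in\Sigma$, take a two-word text with label $r+1$ and rival $r$. Its two profiles are $\pm\sigma_i\alpha(j)$ on $(r,i,\alpha)$, and both equal 1 on $U_{r+1}$.

2. *Link tests*, each of weight $K_1/(bL|\Sigma|)$. For each matching $\mathcal M$ and each $\sigma$, number the links of $\mathcal M$ and consider
$$F_{\mathcal M}=\tfrac12\sum_{e=\{o,o'\}\in\mathcal M}\sigma_e(\mu_o-\mu_{o'}).$$
Its two categories are the label and the rival. If it involves only category $l$, these are $l$ and $l+1$.

3. *Mass tests*, of equal weight and total weight $K_2$. For each $l$ and $\sigma$, take label $l$ and rival $l+1$. With $\bar\sigma$ the mean of $\sigma$, consider
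$$F_l=\tfrac12\sum_i(\sigma_i-\bar\sigma)p_{li}=\tfrac12\sum_i\sigma_i(p_{li}-1/m).$$

4. *Anchors*, of equal weight and total weight $K_3$. Each category has 32 one-word texts with new words.

In cases 2 and 3, the form $F$ is linear in $(\theta_y,\theta_r)$ with coefficients in $[-1,1]$. The text has one word, whose profile is defined by $F=\langle z,\theta_r\rangle-\langle z,\theta_y\rangle$.

The total weight is $\Omega\le1+12BK_1+K_2+K_3$. Multiplying all weights by $96bL|\Sigma|$ turns them into integer multiplicities.

**Costs.** We require $C\in[0,8]^{V\times V}$, spread at most 1, and the following two properties for some constants $\bar c,c_{\rm in},c_{\rm out}$.

- **(C1)** A test word $p$ has $C_{pv}=\bar c-\tau z(v)/2$ on $U_y\cup U_r$, and $C_{pv}\ge\bar c+\tau/2$ on all other code words.
- **(C2)** An anchor $p$ of category $l$ has cost $c_{\rm in}$ on $U_l$. On all other code words it has cost $c_{\rm out}$, the maximum of its row. For every $v\notin U_l$, the average of $C_{pv}$ over the anchors of $l$ is at least $c_{\rm in}+1/32$.

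**Lemma B.3.** *These requirements can be met by a metric with $\tau=1$, and by a cosine cost with $\tau=1/\lceil8\sqrt{m(3b+1)}\rceil$.*

**Proof.** *Metric.* Use the formula in (C1) with $\bar c=5$. Give an anchor distance 4 to the code words of its category. Give the two words of an integrality test distance 1, and all remaining pairs of distinct words distance 8.

A triangle that does not contain both words of one test has all sides in $[4,8]$. The distances from the two words of a test to any word differ by at most 1. Hence the triangle inequality holds and the spread is 1. Properties (C1) and (C2) are immediate.

*Cosine.* Take orthonormal vectors $e_l$, $e_{li}$ and $e_o$ for the categories, blocks and slots. Every profile has the form $z(l,i,\alpha)=\omega_{li}+\sum_o\omega_o\alpha(o)$, where $\omega$ is supported on the blocks and slots of $y$ and $r$, and $\|\omega\|_2^2\le2m$. Assign the vectors

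$$\begin{aligned}\text{code word:}\quad&\tfrac12e_l+\tfrac1{2\sqrt{3b+1}}\Big(e_{li}+\sum_o\alpha(o)e_o\Big),\\ \text{test word:}\quad&\tfrac18(e_y+e_r)+\tau\sqrt{3b+1}\;\omega,\\ \text{anchor:}\quad&\tfrac14e_l.\end{aligned}$$

Their squared norms are at most $1/2$, $1/16$ and $1/16$. Complete each to a unit vector with a private coordinate. All inner products are rational.

A test word has inner product $1/16+\tau z(v)/2$ with $v\in U_y\cup U_r$, and 0 with the other code words. Since $\tau\le1/8$, (C1) holds with $\bar c=15/16$.

An anchor of $l$ has nonnegative inner products with all words. They equal $1/8$ on $U_l$ and 0 on the other code words. Their average over the 32 anchors is at most $3/32$ at every word outside $U_l$. This gives (C2).

The two words of a test have inner product $1/32$ with each other, and inner products of absolute value at most $1/4$ with all other words. So the spread is at most 1. □

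### B.3 Decoding the Centroids

**Proposition B.4.** *There are $K_1,K_2,K_3$ and $c_*>0$, depending only on $\eta>1$, $B$ and $\delta$, with the following property. Suppose that the formula is satisfiable and $\varepsilon\le c_*\tau\Gamma$. Then any solution of $\varepsilon$-training can be converted, in polynomial time, into an assignment that falsifies fewer than $\delta n$ clauses.*

**Proof.** Define $J(\theta)$ as the weighted sum of $\phi(h_d)$ after two changes. For test texts, replace the nearest rival by the designated one. For anchors, replace the distance to the nearest rival by $c_{\rm out}$. Both changes can only decrease $h_d$. By (C1) and (C2), they change nothing when $\theta$ is proper. Thus

$$\mathcal L(\theta)\ge J(\theta)/\Omega+\tfrac{\lambda'}2\|\theta\|_F^2,\quad\text{with equality for proper }\theta. \tag{14}$$

We choose $K_1$ first, with $(\eta-1)K_1\ge4\sqrt3$. Step 2 then fixes $K_2$, and Step 1 fixes $K_3$.

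*Step 1: making the centroids proper.* Let $\xi_l$ be the mass of $\theta_l$ outside $U_l$, and let $\bar\xi$ be its average over $l$. Move this mass into $U_l$.

By (13), the tests that have a given category as label or rival have total weight at most $(2+24BK_1+2K_2)/L$. By Lemma A.1, their combined contribution to $J$ rises by at most $9\eta(2+24BK_1+2K_2)\bar\xi$.

Since $\phi(h)\ge h$, (C2) shows that the anchors contributed at least $K_3(c_{\rm in}-c_{\rm out}+\bar\xi/32)$ before the move. They contribute exactly $K_3(c_{\rm in}-c_{\rm out})$ after it. For large $K_3$, the move does not increase $J$.

Now let $\theta$ be proper. An integrality test has $h\le0$, with value given by Lemma B.1. A link or mass test has $h=\tau F/2$ and $\mathbb E_\sigma F=0$. Since $\phi(h)=\frac{\eta+1}2h+\frac{\eta-1}2|h|$, we obtain $J=\text{const}+\frac\tau2\Phi$, where

$$\Phi=-\mathbb E_{r,j,\sigma}\,\psi\Big(\sum_i\sigma_i\mu_{rij}\Big)+\frac{\eta-1}2\Big[\frac{K_1}{bL}\sum_{\mathcal M}\mathbb E_\sigma|F_{\mathcal M}|+K_2\,\mathbb E_{l,\sigma}|F_l|\Big]. \tag{15}$$

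Here $\mu_{rij}$ refers to slot $j$ of block $i$ of category $r$.

*Step 2: balancing the blocks.* Rescale every block to mass $1/m$, filling empty blocks arbitrarily. Put $\chi_l=\|(p_{li}-1/m)_i\|_2$, with average $\bar\chi$. Each $\mu_o$ in block $(l,i)$ changes by at most $|p_{li}-1/m|$.

By (12), the first term of (15) changes by at most $\bar\chi$. For a matching between $l$ and $r$, the quantity $\mathbb E|F_{\mathcal M}|$ changes by at most $(\chi_l+\chi_r)/2$. By (13), the link term inside the bracket therefore changes by at most $12BK_1\bar\chi$.

The mass term inside the bracket falls from at least $K_2\bar\chi/(2\sqrt3)$ to zero. For large $K_2$, balancing does not increase $\Phi$.

*Step 3: rounding.* Now $Y_o=m\mu_o$ lies in $[-1,1]$. Convexity gives

$$\mathbb E\psi(\beta Z/\sqrt m)\le\beta\Gamma\le\tfrac12(1+\beta^2)\Gamma.$$

By Lemma B.2, the first term of (15) is thus at least

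$$\Gamma\Big(-1-\zeta+\frac1{6n}\sum_o(1-Y_o^2)\Big).$$

By (12) and Cauchy–Schwarz,

$$\mathbb E|F_{\mathcal M}|\ge\frac1{2\sqrt3\,m^{3/2}}\sum_{\{o,o'\}\in\mathcal M}|Y_o-Y_{o'}|.$$

Using $n=Lmb$, the choice of $K_1$ and $\Gamma\le1/\sqrt m$, we conclude that

$$\Phi\ge\Gamma\Big(-1-\zeta+\frac1{6n}\Big[\sum_o(1-Y_o^2)+\sum_{\text{links}}|Y_o-Y_{o'}|\Big]\Big). \tag{16}$$

Give each variable the sign of $Y$ at its reference slot, and suppose that $u$ clauses are falsified. Let $s_o\in\{\pm1\}$ be the sign of the literal in slot $o$.

Every code word satisfies each clause of its block. So a falsified clause has a slot $o$ with $s_oY_o\ge-1/3$, while the reference $o^*$ of that slot has $s_oY_{o^*}\le0$. If $s_oY_o\le1/3$, then $1-Y_o^2\ge8/9$. Otherwise $o\ne o^*$ and $|Y_o-Y_{o^*}|\ge1/3$.

Different clauses use different terms of (16). Hence

$$\Phi\ge\Gamma\big(-1-\zeta+u/(18n)\big). \tag{17}$$

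*Step 4: comparison with a satisfying assignment.* A satisfying assignment selects one code word in each block. Give it mass $1/m$, divided equally among its copies. All link and mass forms then vanish, and Lemma B.2 gives $\Phi\le\Gamma(-1+\zeta)$. The Frobenius term is at most $L/(2mR)\le\varepsilon$.

By (14), any solution of $\varepsilon$-training has a value of $J$ at most $2\varepsilon\Omega$ above that of these centroids. Steps 1 and 2 preserve this bound. By (17),

$$\frac u{18n}\le2\zeta+\frac{4\varepsilon\Omega}{\tau\Gamma}.$$

Take $c_*=\delta/\big(200(1+12BK_1+K_2+K_3)\big)$. The right side is then at most $\delta/36+\delta/50<\delta/18$. □

### B.4 Completing the Proofs

To arrange $n=Lmb$, we add clauses on fresh variables. For large formulas this at most doubles $n$, so we apply the construction with $\delta/2$. A training algorithm then decides the gap problem: decode its output and count the falsified clauses.

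**Proof of Theorem 3.3.** Use the metric of Lemma B.3. For $\lambda\ge1$ we have $\sinh\lambda\ge e^\lambda/3$. By (11), there is a constant $c'>0$ such that $m=\lfloor c'M\rfloor$ satisfies $\varepsilon\le c_*\Gamma$. Since $M\ge1/\varepsilon$, a small $\varepsilon_0$ makes $m$ larger than any required constant. In particular, $m\ge m_0$ and $m\ge c'M/2$.

Here $L$, $m$ and $\varepsilon$ are fixed, and $b=n/(Lm)$ tends to infinity. The condition on $b$ therefore holds for large $n$, and the instance has size $N=2^{O(b)}$ with an absolute implied constant.

An $O(N^{cML})$ algorithm would decide the gap problem in time

$$2^{O(b(1+cML))}\le2^{O(n(1/m+c/c'))}.$$

For sufficiently small $c$ and $\varepsilon_0$, this contradicts Gap-ETH. Neither constant depends on $L$, $\lambda$ or $\lambda'$. □

**Proof of Theorem 3.4(2).** Use the cosine cost of Lemma B.3. Fix $b=(L+1)^{3B+1}$, so that $m=\Theta(n)$ and $\tau=\Theta(n^{-1/2})$. By (11) and $\sinh(\lambda\tau)\ge\lambda\tau$, the product $\tau\Gamma$ is at least a constant multiple of $n^{-2}$.

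Proposition B.4 thus applies with $\varepsilon=\Theta(n^{-2})$, and the instance is built in time polynomial in $n$. This proves NP-hardness. A $2^{o(1/\sqrt\varepsilon)}\mathrm{poly}(N)$ algorithm would solve the gap problem in time $2^{o(n)}$. □

**Remark.** To obtain the bdc weights of [1], first replicate the texts until $D\ge16\eta V/\varepsilon$. Then add every code word as a one-word text of its own category. This changes the loss by at most $\varepsilon$ at every point, which affects only the constants above. Each word now occurs in exactly one category, so all bdc weights equal 1.
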